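# A lexicographic proof of the set-semidefinite representation of nonconvex quadratic programs over closed sets

Claude

*Autonomous unpublished manuscript*

In this paper, a short proof is given of the representation theorem of Dickinson, Eichfelder and Povh. The theorem concerns a mixed-binary quadratic program over a closed set, whose continuous constraints keep the binary variables in $[0,1]$. Under any one of eight further conditions, it shows that a linear conic program has the same optimal value, and it describes all optimal solutions of that program. We collect the two constraint violations and the objective into one vector with three coordinates. When the optimal value is finite, the theorem becomes a single inequality in the lexicographic order, together with its case of equality. All eight cases are covered, as are infeasible and unbounded problems, and the only result quoted in the proof is Carathéodory's theorem.

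## 1 The problem

Eichfelder and Povh [7] extended the work of Burer [5] from the nonnegative orthant to a nonempty set $\mathcal K\subseteq\mathbb R^n$. Given a symmetric matrix $Q\in\mathcal S^n$, a matrix $A\in\mathbb R^{m\times n}$, vectors $\mathbf b\in\mathbb R^m$ and $\mathbf c\in\mathbb R^n$, and a set $\mathcal B\subseteq\{1,\dots,n\}$, they compared the problem

$$
\begin{aligned}
\inf\quad & f(\mathbf x):=\mathbf x^\top Q\mathbf x+2\mathbf c^\top\mathbf x\\
\text{s.t.}\quad & A\mathbf x=\mathbf b,\qquad x_j\in\{0,1\}\ \ (j\in\mathcal B),\qquad \mathbf x\in\mathcal K
\end{aligned}\tag{QP}
$$

with the conic problem

$$
\begin{aligned}
\inf\quad & \langle Q,X\rangle+2\mathbf c^\top\mathbf x\\
\text{s.t.}\quad & A\mathbf x=\mathbf b,\qquad \operatorname{Diag}(AXA^\top)=(b_1^2,\dots,b_m^2)^\top,\\
& x_j=X_{jj}\ \ (j\in\mathcal B),\qquad
\begin{pmatrix}1&\mathbf x^\top\\ \mathbf x&X\end{pmatrix}\in\mathcal C^*_{\{1\}\times\mathcal K}.
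\end{aligned}\tag{QP$_C$}
$$

Here $\mathcal C^*_{\{1\}\times\mathcal K}$ is the closed convex cone generated by the matrices $\binom{1}{\mathbf y}\binom{1}{\mathbf y}^{\!\top}$ with $\mathbf y\in\mathcal K$. We write $\operatorname{Feas}$, $\operatorname{Opt}$ and $\operatorname{Val}$ for the feasible set, optimal set and optimal value, with $\inf\emptyset=+\infty$. The set $\operatorname{Opt}^+(\mathrm{QP}_C)$ consists of the above block matrices with $(\mathbf x,X)\in\operatorname{Opt}(\mathrm{QP}_C)$. Throughout, $v:=\operatorname{Val}(\mathrm{QP})$.

The basic hypothesis is the following.

**Assumption 1** Every $\mathbf x\in\mathcal K$ with $A\mathbf x=\mathbf b$ satisfies $0\le x_j\le1$ for $j\in\mathcal B$.

Dickinson, Eichfelder and Povh [6] showed that this alone does not make the two optimal values equal. Their Theorem 17 gives eight ways of supplementing it, and we reprove that result as Theorem 4, keeping their numbering of the assumptions.

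The proof in [6] first determines the feasible set of $(\mathrm{QP}_C)$ and then takes two separate routes. One of these identifies the closure of the convex hull of the lifted feasible points of (QP), as Bomze and Jarre [4] had done for the orthant. The shortest other approach known to us is that of Kim, Kojima and Toh [8], who express the constraints through a chain of faces of a cone. Our proof goes directly to the optimal set, without these intermediate results. Section 4 says which of its ideas are inherited.

## 2 Simplifying the proof

The asymptotic cone $\mathcal K_\infty$ is the set of all limits $\lim_r t_r\mathbf y_r$ with $\mathbf y_r\in\mathcal K$, $t_r\ge0$ and $t_r\to0$. We put $L_\infty:=\{\mathbf d\in\mathcal K_\infty\mid A\mathbf d=\mathbf 0\}$. Both sets are cones containing the origin. Three further assumptions are used in this section.

**Assumption 2** The set $\mathcal K$ is closed. Unless $A\mathbf x=\mathbf b$ has no solution in $\mathcal K$, every $\mathbf d\in L_\infty$ has $d_j=0$ for $j\in\mathcal B$.

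**Assumption 3** $\operatorname{Val}(\mathrm{QP}_C)>-\infty$.

**Assumption 4** For each $\mathbf y\in\operatorname{Feas}(\mathrm{QP})$ and $\mathbf d\in L_\infty$, the set $\{\lambda\in\mathbb R\mid \mathbf y+\lambda\mathbf d\in\operatorname{Feas}(\mathrm{QP})\}$ is unbounded.

By a *decomposition* of $(\mathbf x,X)$ we mean finitely many *points* $\mathbf y_i\in\mathcal K$, *directions* $\mathbf d_k\in\mathcal K_\infty$ and weights $\lambda_i>0$ such that

$$
\sum_i\lambda_i=1,\qquad \mathbf x=\sum_i\lambda_i\mathbf y_i,\qquad X=\sum_i\lambda_i\mathbf y_i\mathbf y_i^\top+\sum_k\mathbf d_k\mathbf d_k^\top. \tag{1}
$$

There is always at least one point, but there need not be any direction.

The first lemma is known (see [13] and [6, Corollaries 4 and 5, Lemma 6]), and we include its proof. It uses Carathéodory's theorem for cones [12, Sect. 17]: in a space of dimension $N$, every nonnegative combination of elements of a set is a nonnegative combination of at most $N$ of them.

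**Lemma 1** *Let $\mathcal K$ be closed.*

1. *A pair $(\mathbf x,X)$ satisfies the conic constraint of $(\mathrm{QP}_C)$ if and only if it has a decomposition.*
2. *Under Assumption 2, a pair having a decomposition with points in $\operatorname{Feas}(\mathrm{QP})$ and directions in $L_\infty$ is feasible for $(\mathrm{QP}_C)$.*

*Proof* 1. For $\mathbf d\in\mathcal K_\infty$, the vector $\binom0{\mathbf d}$ is a limit of vectors $t_r\binom1{\mathbf y_r}$ with $\mathbf y_r\in\mathcal K$. Hence $\binom0{\mathbf d}\binom0{\mathbf d}^{\!\top}\in\mathcal C^*_{\{1\}\times\mathcal K}$, and (1) implies the conic constraint.

Conversely, let $N=\dim\mathcal S^{n+1}$. By Carathéodory's theorem, the block matrix is a limit of sums $\sum_{i=1}^N\mathbf z_{ir}\mathbf z_{ir}^\top$, where $\mathbf z_{ir}=t_{ir}\binom1{\mathbf y_{ir}}$, $t_{ir}\ge0$ and $\mathbf y_{ir}\in\mathcal K$. The traces $\sum_i\|\mathbf z_{ir}\|^2$ are bounded, so along a subsequence $\mathbf z_{ir}\to\binom{t_i}{\mathbf u_i}$ for every $i$. If $t_i>0$, then $\mathbf u_i/t_i=\lim_r\mathbf y_{ir}$ lies in $\mathcal K$, and we take it as a point with weight $t_i^2$. If $t_i=0$, then $\mathbf u_i\in\mathcal K_\infty$, and we take it as a direction. This gives (1).

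2. We have $A\mathbf y_i=\mathbf b$ and $A\mathbf d_k=\mathbf 0$. For $j\in\mathcal B$ we also have $(\mathbf y_i)_j^2=(\mathbf y_i)_j$ and $(\mathbf d_k)_j=0$. Substituting these in (1) gives the linear constraints of $(\mathrm{QP}_C)$. □

We now attach a vector in $\mathbb R^3$ to each point and to each direction:

$$
g(\mathbf y):=\begin{pmatrix}\|A\mathbf y-\mathbf b\|^2\\[2pt] \sum_{j\in\mathcal B}y_j(1-y_j)\\[2pt] f(\mathbf y)\end{pmatrix},
\qquad
h(\mathbf d):=\begin{pmatrix}\|A\mathbf d\|^2\\[2pt] -\sum_{j\in\mathcal B}d_j^2\\[2pt] \mathbf d^\top Q\mathbf d\end{pmatrix}.
$$

Thus $h$ is the quadratic part of $g$. Any decomposition of a pair $(\mathbf x,X)\in\operatorname{Feas}(\mathrm{QP}_C)$ satisfies

$$
\sum_i\lambda_i\,g(\mathbf y_i)+\sum_k h(\mathbf d_k)
=\begin{pmatrix}\operatorname{tr}(AXA^\top)-2\mathbf b^\top A\mathbf x+\|\mathbf b\|^2\\[2pt] \sum_{j\in\mathcal B}(x_j-X_{jj})\\[2pt] \langle Q,X\rangle+2\mathbf c^\top\mathbf x\end{pmatrix}
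=\begin{pmatrix}0\\[2pt]0\\[2pt] \langle Q,X\rangle+2\mathbf c^\top\mathbf x\end{pmatrix}. \tag{2}
$$

The first equality follows from (1), and the second from the constraints.

Let $\succeq$ be the lexicographic order, so that $\mathbf u\succeq\mathbf w$ if $\mathbf u=\mathbf w$ or the first nonzero coordinate of $\mathbf u-\mathbf w$ is positive. Such inequalities can be added and multiplied by positive numbers, and a sum of them is an equality only if each of them is. To see this, look at the first coordinate in which any of the differences is nonzero.

**Lemma 2** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4, and let $v$ be finite.*

1. *For $\mathbf y\in\mathcal K$ we have $g(\mathbf y)\succeq(0,0,v)^\top$, with equality exactly when $\mathbf y\in\operatorname{Opt}(\mathrm{QP})$.*
2. *For $\mathbf d\in\mathcal K_\infty$ we have $h(\mathbf d)\succeq\mathbf 0$, with equality exactly when $\mathbf d\in L_\infty$ and $\mathbf d^\top Q\mathbf d=0$.*

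*Proof* 1. If $A\mathbf y\ne\mathbf b$, the first coordinate is positive. If $A\mathbf y=\mathbf b$ but $\mathbf y$ is infeasible, the first coordinate is zero and the second is positive by Assumption 1. If $\mathbf y$ is feasible, then $g(\mathbf y)=(0,0,f(\mathbf y))^\top$ and $f(\mathbf y)\ge v$.

2. If $A\mathbf d\neq\mathbf 0$, the first coordinate is positive. Otherwise $\mathbf d\in L_\infty$. As $v$ is finite, we may fix $\mathbf y\in\operatorname{Feas}(\mathrm{QP})$, and Assumption 2 gives $h(\mathbf d)=(0,0,\mathbf d^\top Q\mathbf d)^\top$.

Under Assumption 4, we have $f(\mathbf y+\lambda\mathbf d)\ge v$ on an unbounded set of $\lambda$. Under Assumption 3, we have $f(\mathbf y)+\lambda^2\mathbf d^\top Q\mathbf d\ge\operatorname{Val}(\mathrm{QP}_C)>-\infty$ for all $\lambda\ge0$, because $(\mathbf y,\mathbf y\mathbf y^\top+\lambda^2\mathbf d\mathbf d^\top)$ is feasible by Lemma 1. Either way, a polynomial of degree at most two is bounded below on an unbounded set. Its coefficient of $\lambda^2$, which is $\mathbf d^\top Q\mathbf d$, is therefore nonnegative. □

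## 3 Main theorem

The remaining hypotheses of [6] are as follows.

**Assumption 5** The set $\mathcal K$ is closed and there are no binary variables.

**Assumption 6** The set $\mathcal K$ is compact.

**Assumption 7** The set $\mathcal K$ is closed, and $\{\lambda\in\mathbb R\mid\mathbf x+\lambda\mathbf d\in\mathcal K\}$ is unbounded for each $\mathbf x\in\mathcal K$ and $\mathbf d\in\mathcal K_\infty$.

**Assumption 8** The set $\mathcal K$ is closed, and $\mathcal K_\infty$ equals its recession cone $\{\mathbf d\mid \mathcal K+\omega\mathbf d\subseteq\mathcal K\text{ for all }\omega\ge0\}$.

**Assumption 9** The set $\mathcal K$ is closed and convex.

These reduce to the earlier assumptions in the same way as in [6].

**Lemma 3** *Assumption 5 implies Assumption 2. Under Assumption 1, each of Assumptions 6–9 implies Assumptions 2 and 4.*

*Proof* The first claim holds because $\mathcal B=\emptyset$. Assumption 7 follows directly from Assumption 8, and also from Assumption 6, which gives $\mathcal K_\infty=\{\mathbf 0\}$. It follows from Assumption 9 too: for $\mathbf x\in\mathcal K$, $\mathbf d=\lim_r t_r\mathbf y_r\in\mathcal K_\infty$ and $\lambda\ge0$, we have

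$$\mathbf x+\lambda\mathbf d=\lim_r\big((1-\lambda t_r)\mathbf x+\lambda t_r\mathbf y_r\big)\in\mathcal K.$$

So let Assumption 7 hold, and take $\mathbf d\in L_\infty$ and $\mathbf x\in\mathcal K$ with $A\mathbf x=\mathbf b$. For an unbounded set of $\lambda$, the point $\mathbf x+\lambda\mathbf d$ lies in $\mathcal K$ and solves the linear equations. Assumption 1 keeps $x_j+\lambda d_j$ in $[0,1]$ for $j\in\mathcal B$, so $d_j=0$. This is Assumption 2. If $\mathbf x$ is feasible, then these same points are feasible, which is Assumption 4. □

**Theorem 4** [6, Theorem 17] *Let Assumption 1 hold, along with any one of the following:*

1. *Assumptions 2 and 3;*
2. *Assumptions 2 and 4;*
3. *Assumptions 3 and 5;*
4. *Assumptions 4 and 5;*
5. *Assumption 6;*
6. *Assumption 7;*
7. *Assumption 8;*
8. *Assumption 9.*

*Then $\operatorname{Val}(\mathrm{QP}_C)=\operatorname{Val}(\mathrm{QP})$ and*

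$$
\operatorname{Opt}^+(\mathrm{QP}_C)=
\operatorname{conv}\left\{\binom1{\mathbf y}\binom1{\mathbf y}^{\!\top}\,\middle|\,\mathbf y\in\operatorname{Opt}(\mathrm{QP})\right\}
+\operatorname{conv}\left\{\binom0{\mathbf d}\binom0{\mathbf d}^{\!\top}\,\middle|\,\mathbf d\in L_\infty,\ \mathbf d^\top Q\mathbf d=0\right\}, \tag{3}
$$

*where the sum is empty if $\operatorname{Opt}(\mathrm{QP})$ is empty.*

*Proof* By Lemma 3, Assumption 2 holds, and so does Assumption 3 or 4. For feasible $\mathbf y$, the pair $(\mathbf y,\mathbf y\mathbf y^\top)$ is feasible with the same objective value, so $\operatorname{Val}(\mathrm{QP}_C)\le v$.

Let $v$ be finite. Take any feasible $(\mathbf x,X)$ and decompose it by Lemma 1. Then (2) and Lemma 2 give

$$
\begin{pmatrix}0\\0\\ \langle Q,X\rangle+2\mathbf c^\top\mathbf x\end{pmatrix}
=\sum_i\lambda_i\,g(\mathbf y_i)+\sum_k h(\mathbf d_k)
\ \succeq\ \begin{pmatrix}0\\0\\ v\end{pmatrix}.
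$$

Hence $\operatorname{Val}(\mathrm{QP}_C)=v$. Equality holds exactly when every $\mathbf y_i$ is optimal and every $\mathbf d_k$ lies in $\mathcal N:=\{\mathbf d\in L_\infty\mid\mathbf d^\top Q\mathbf d=0\}$. Every pair with such a decomposition is feasible by Lemma 1, so these pairs form $\operatorname{Opt}(\mathrm{QP}_C)$. This is (3): since $\mathcal N$ is a cone containing $\mathbf 0$, the finite sums of the matrices $\mathbf d\mathbf d^\top$ with $\mathbf d\in\mathcal N$ are precisely their convex combinations.

If $v=-\infty$, then $\operatorname{Val}(\mathrm{QP}_C)=-\infty$, and both sides of (3) are empty.

If $v=+\infty$, suppose that some $(\mathbf x,X)$ is feasible, and decompose it. The first row of (2) gives $A\mathbf y_i=\mathbf b$ and $A\mathbf d_k=\mathbf 0$. In the second row the directions then contribute zero, by Assumption 2, while each point contributes a positive amount, by Assumption 1 and its infeasibility. This is a contradiction. So both problems are infeasible, and both sides of (3) are again empty. □

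## 4 Comparing with the earlier proofs

The ingredients above have known sources.

- Splitting a feasible matrix into points and directions, and forcing nonnegative terms to vanish, is Burer's method [5]. The exclusion of directions of negative curvature in Lemma 2 is the usual argument for polyhedra.
- Requiring each quadratic to be nonnegative where its predecessors vanish is the hierarchy of copositivity of Arima, Kim and Kojima [1]. Related conditions appear in [10, 11], and [2, 8] develop the idea in terms of faces.
- The connection between faces and the lexicographic order is due to Martínez-Legaz [9].

Our contribution is the arrangement, which we have not found in the literature. The objective becomes the last level of the hierarchy, and all levels are added at once in (2). This has the following effects.

*The feasible set need not be determined first.* Its description in [6, Lemma 7] is now a consequence of Theorem 4, obtained by taking $Q=0$ and $\mathbf c=\mathbf 0$, for which Assumption 3 is automatic.

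*Assumptions 3 and 4 no longer need separate theorems.* They differ by one sentence in Lemma 2. The closure result [6, Lemma 9], which involves a second application of Carathéodory's theorem and a second passage to the limit, is neither used nor reproved. We also do not quote [7, Lemmas 4 and 8] or [3, Lemma 2.1.1], on which the proof in [6] relies.

*No facial structure is needed.* The route through [8] shows that the constraints define a face, identifies the generators of that face, and splits the feasible set of the convexified problem in order to compare optimal values. As it works with convex hulls rather than their closures, it would still need Lemma 1 here, along with the sign checks of Lemma 2 and an argument for (3). In our proof the optimal value and (3) come from the same inequality.

Finally, the compactness argument in Lemma 1 proves no more than the theorem demands. The first part of that lemma is exactly the case $m=0$, $\mathcal B=\emptyset$, $Q=0$, $\mathbf c=\mathbf 0$ of (3), so every proof of Theorem 4 must establish it.

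## 5 Conclusion

Theorem 17 of [6] has been proved under its original hypotheses, including the description of the optimal set. Apart from routine checks of those hypotheses and of the infinite values, the proof consists of one decomposition, the identity (2), and the fact that lexicographic inequalities can be added.
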